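\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\R}{{\mathbf R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\head}[1]{\par\vspace*{2ex}\noindent\textbf{#1}}

\begin{document}

\title{One More Number: A Sharp Memory Threshold for Anonymous Linear Estimators on Sparse, Well-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FADE algorithm of Sim\~oes and Xavier lets $N$ agents estimate $d$ parameters over a random network with the limiting accuracy of a central node, each agent storing $2d$ numbers. We determine how far it can be improved. Our measure is the \emph{lag}: the number of time-steps by which the agents trail the central node, averaged over agents and over the long run. We consider all linear, time-varying estimators in which each agent stores $m$ numbers and receives one weighted average of its neighbors' messages per step, and agents with equal sensors run the same program.

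On i.i.d.\ networks with bounded expected degree and a constant mean-square contraction factor, FADE has lag $\Theta(N)$. On the same networks, for fixed $d$ and $m$, a known bound on the parameters, and worst-case sensors, we prove that the least possible lag is $\Theta(N)$ if $d\le m<2d$, $\Theta(N^{1/3})$ if $m=2d$, and $\Theta(\log N)$ if $m>2d$. Thus FADE's memory is exactly the critical one. It suffices to reduce the lag to its cube root and no further, while one more stored number makes the lag logarithmic.

When the network is also exchangeable, we find the leading constants (for $m\le 2d$, provided that messages are long enough). For a scalar parameter on random matchings, with messages as long as the memory, the optimal lags with one, two, and three stored numbers are asymptotic to $N$, $\frac32N^{1/3}$, and $\frac32\log_2N$.
\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, linear-gaussian models, dynamic networks, second-order efficiency, memory lower bounds
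\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{network} of sensors can learn a parameter almost as well as a central node that sees every measurement. Several algorithms are \emph{asymptotically efficient}: the ratio of their mean-square error (MSE) to the central MSE tends to one. Yet two efficient algorithms can behave very differently. Sim\~oes and Xavier~\cite{fade} found in simulations that their estimator, FADE, outperforms the consensus+innovations (CI) estimator~\cite{ci} by orders of magnitude, and they noted that their theory does not give the speed at which the ratio approaches one.

\head{Lag.} If the ratio at time $t$ is about $1+\Lambda/t$, the agents are as accurate as the central node was $\Lambda$ steps earlier. We call $\Lambda$ the lag; it is a network version of the deficiency of Hodges and Lehmann~\cite{hl}. On a sparse, well-connected network, news reaches all $N$ agents in $O(\log N)$ steps. FADE, as we shall see, lags by order $N$.

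\head{Memory.} For a parameter in $\R^d$, a CI agent stores $d$ numbers, its estimate. A FADE agent stores $2d$, because it also keeps an average of its own measurements. This suggests asking what those $2d$ numbers can achieve at best, and whether a few more would help.

\head{Closest related work.} With unrestricted resources, the only obstacle is propagation delay. The resulting optimum is studied for estimation in~\cite{sayin} and for classification in~\cite{carp}. Such bounds are logarithmic on our networks and do not involve memory. Logarithmic delay can be reached by collecting data in batches and averaging each batch while the next is collected~\cite{tsianos,bandits}; we borrow this idea. We also use running consensus~\cite{braca} and the idea of cascading consensus filters~\cite{zhu,fg}. Our formula for the lag of FADE is a variant of the steady-state disagreement computed in~\cite{xbk}.

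Memory is known to matter in related problems. One extra state accelerates the averaging of fixed values~\cite{oreshkin}. Olshevsky and Tsitsiklis~\cite{ot} prove a quadratic lower bound for memoryless averaging and ask what extra variables can gain. Tegling et al.~\cite{tegling} study whether one extra controller state improves coherence on lattices. Closest in spirit is the work of Sundararajan, Van Scoy, and Lessard~\cite{canon}, whose model is similar to that of~\cite{freeman}. They show that identical, linear, time-invariant agents need two state vectors for exact distributed optimization. We allow time-varying coefficients and find the optimal performance for each size of memory. We know of no earlier result of this kind for distributed estimation.

\head{Contributions.} We work with anonymous linear estimators on sparse, well-connected networks, as defined in section~\ref{sec:problem}. The dimension is fixed, the parameter is bounded, and the sensors are worst-case.

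First, we prove that the optimal lag with $m\ge d$ stored numbers has order $N$, $N^{1/3}$, or $\log N$, according to whether $m$ is below, at, or above $2d$. The lower bounds hold on every such network and for every schedule of gains. The matching estimators work for all sensors and need only scalar messages.

Second, on exchangeable networks we find the leading constant in each regime, assuming messages of at least $d$ numbers if $m<2d$ and at least $2d$ if $m=2d$. For $m>2d$ and any message length $b$, the optimal lag is an explicit mixing time multiplied by
\[
1+\frac{d}{2\min\{b,\,m-2d\}}+o(1).
\]
So spare memory and message length enter only through their minimum.

\head{Paper organization.} Section~\ref{sec:problem} states the problem, section~\ref{sec:derive} derives the estimators, and section~\ref{sec:theory} states the theorems. Section~\ref{sec:example} gives an example, and section~\ref{sec:conc} concludes. Proofs are in the appendices.

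\section{Problem statement}\label{sec:problem}

The unknown is $\theta\in\R^d$, with $\|\theta\|\le R$ for a known $R\ge1$. All matrix norms are Frobenius norms, and $x_+=\max\{x,0\}$. If $x$ stacks one vector per agent, then $x_\top$ is the mean of these vectors and $x_\bot=x-\one\otimes x_\top$ is the off-consensus part, as in~\cite{fade}. We put $J=\one\one^T/N$.

\head{The measurement model.} At step $t=1,2,\ldots$, agent $n$ observes $y_n(t)=H_n\theta+v_n(t)$.

\begin{assumption}[Noise and observability]\label{a1}
The vectors $v_n(t)$ are independent and standard gaussian, and $F=\frac1N\sum_nH_n^TH_n$ is invertible.
\end{assumption}

With $C_n=F^{-1}H_n^T$, the central estimator is $\widehat\theta_{\rm ML}(t)=\frac1{Nt}\sum_n\sum_{s\le t}C_ny_n(s)$. Its covariance is $F^{-1}/(Nt)$.

\head{The communication model.} At each step the agents are linked by a random undirected graph, which carries a weight matrix $W(t)$.

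\begin{assumption}[Weight matrices]\label{a2}
The weighted graphs are i.i.d.\ and independent of the noise. Each $W(t)$ is symmetric and stochastic, and its off-diagonal entries vanish outside the edges.
\end{assumption}

We consider a sequence of such networks with $N\to\infty$.

\begin{assumption}[Sparse and well connected]\label{a3}
There are constants $\Delta>0$ and $0<\rho<1$, independent of $N$, such that each agent has at most $\Delta$ neighbors in expectation, and $\E\|W(t)x\|^2\le\rho\|x\|^2$ for all $x\perp\one$.
\end{assumption}

We write $\lambda=1/(1+\Delta)$. Examples, all with Metropolis weights, are fixed expanders of bounded degree, random perfect matchings, and Erd\H{o}s--R\'enyi graphs of constant mean degree, the last two redrawn at each step.

For the leading constants we need a symmetry that the last two examples have. If the law of $W(t)$ is invariant under relabeling the agents, then $\E W(t)$ and $\E W(t)^2$ act on $\one^\perp$ as scalars, say $\mu_1$ and $\mu_2$. Define
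\[
r_N=\frac{\mu_2-\mu_1^2}{1-2\mu_1+\mu_2},\qquad
V(t)=I+\frac{1-\mu_1}{1-2\mu_1+\mu_2}\,\bigl(W(t)-I\bigr).
\]
Expanding gives
\begin{equation}\label{iso}
\E V(t)x=r_Nx,\qquad \E\|V(t)x\|^2=r_N\|x\|^2\qquad(x\perp\one).
\end{equation}
An agent can apply $V(t)$ instead of $W(t)$ at no extra cost.

\begin{assumption}[Exchangeability]\label{a4}
The law of $W(t)$ is invariant under relabeling the agents, and $r_N\to r\in(0,1)$.
\end{assumption}

\head{The estimators.} In an \emph{$(m,b)$-estimator}, agent $n$ holds a state $x_n(t)\in\R^m$, with $x_n(0)=0$, and broadcasts a message $z_n(t)\in\R^b$:
\begin{equation}\label{class}
\begin{aligned}
z_n(t)&=A_1x_n(t-1)+B_1y_n(t),\\
x_n(t)&=A_2x_n(t-1)+B_2y_n(t)+A_3\textstyle\sum_{n'}W_{nn'}(t)z_{n'}(t),\\
\widehat\theta_n(t)&=A_4x_n(t).
\end{aligned}
\end{equation}
The six matrices are deterministic. They may depend in any way on $t$, on the agent's own $H_n$, and on the common data: $N$, $R$, the list of all sensors, and the law of the network. The estimator is thus \emph{anonymous}, meaning that agents with equal sensors use equal matrices.

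Let $\overline y_n(t)$ be the mean of the first $t$ measurements of agent $n$, with $\overline y_n(0)=0$. FADE is the recursion
\begin{equation}\label{fade}
\widehat\theta_n(t)=\sum_{n'}W_{nn'}(t)\Bigl(\widehat\theta_{n'}(t-1)+C_{n'}\bigl(\overline y_{n'}(t)-\overline y_{n'}(t-1)\bigr)\Bigr).
\end{equation}
It is a $(2d,d)$-estimator with state $(\widehat\theta_n,C_n\overline y_n)$. The class also contains CI with Laplacian $I-W(t)$, as well as diffusion, momentum, and gradient-tracking recursions with arbitrary deterministic step sizes.

\head{The problem addressed in this paper.} The \emph{lag} of an estimator is
\[
\Lambda=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\ell(t),\qquad
\ell(t)=t\left(\sup_{\|\theta\|\le R}\frac{\frac1N\sum_n\E\|\widehat\theta_n(t)-\theta\|^2}{\tr(F^{-1})/(Nt)}-1\right).
\]
For a given network, we seek
\[
\Lambda^*(m,b)=\sup_{H_1,\ldots,H_N}\ \inf_{(m,b)\text{-estimators}}\Lambda .
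\]
Note the order of limits: time goes to infinity first, and $N$ afterwards.

\section{Deriving the estimators}\label{sec:derive}

\subsection{Three ways to keep a running sum}

Take one coordinate of $\theta$, and suppose that at step $s$ the agents hold noisy readings of it, stacked in $u(s)\in\R^N$. A \emph{register} is a vector in $\R^N$, one stored number per agent; all registers start at zero. Each scheme below has an output register
\[
S(t)=\sum_{s\le t}\Gamma(t,s)u(s),
\]
where $\Gamma(t,s)=\sum_jc_j\Pi_j$, the $c_j$ are deterministic, and $\Pi_j$ is a time-ordered product of $k_j$ of the matrices $W(s),\ldots,W(t)$. Put
\[
g(t,s)=\sum_jc_j,\qquad \gamma(t,s)=\sum_j|c_j|\rho^{k_j/2}.
\]
Then $\Gamma$ multiplies means by $g$, and Minkowski's inequality gives $\E\|\Gamma x\|^2\le\gamma^2\|x\|^2$ for $x\perp\one$. The estimate is $S(t)/\sum_sg(t,s)$, or zero if the denominator vanishes. We define the \emph{cost} of the scheme as the upper limit of the time average of
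\begin{equation}\label{cost}
\sum_{s\le t}\Bigl[(1-g(t,s))^2+(N-1)\gamma(t,s)^2\Bigr].
\end{equation}
The first term charges for data not yet used, and the second for data used before it is well mixed. Lemma~\ref{lem:cost} will turn costs into lags.

\head{Step 1. One register.} Running consensus keeps
\begin{equation}\label{one}
X(t)=W(t)\bigl(X(t-1)+u(t)\bigr)
\end{equation}
and outputs $S=X$. Here $g=1$, and the cost is $(N-1)\rho/(1-\rho)$. Like FADE, this scheme gives full weight to readings that have reached only a few agents.

\head{Step 2. Two registers.} Keep~\eqref{one}, and let a separate output follow it slowly:
\[
S(t)=W(t)\bigl((1-\alpha)S(t-1)+\alpha X(t-1)+\beta u(t)\bigr),\qquad 0<\alpha<1.
\]
Now $\Gamma(t,s)=g_{t-s}W(t)\cdots W(s)$ with $g_a=1-(1-\beta)(1-\alpha)^a$, so the cost is
\begin{equation}\label{two}
\frac{(1-\beta)^2}{\alpha(2-\alpha)}+(N-1)\sum_{a\ge0}\rho^{a+1}g_a^2 .
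\end{equation}
We choose
\begin{equation}\label{ab}
\alpha=\frac{1-\rho}{(4\rho^2N)^{1/3}},\qquad \beta=-\frac{\alpha\rho}{1-\rho},
\end{equation}
so the newest reading gets a slightly negative weight. As $N\to\infty$, we have $g_a/\alpha\to a-\rho/(1-\rho)$ and $|g_a|/\alpha=O(1+a)$. Hence~\eqref{two} is asymptotic to
\[
\frac1{2\alpha}+\frac{N\rho^2\alpha^2}{(1-\rho)^3}=\frac{3(4\rho^2N)^{1/3}}{4(1-\rho)} .
\]

\head{Step 3. Spare registers.} Give each of the $d$ coordinates two registers $X$ and $S$, and let the coordinates share $q\ge1$ spare registers. Fix an integer $h\ge1$. \emph{Job} $j=1,2,\ldots$ serves coordinate $j$ modulo $d$, and occupies a spare register during steps $jh+1,\ldots,(j+q)h$. At every step, the new reading is added to $X$ and each spare register is multiplied by $W(t)$. Only the spare registers are transmitted. At the end of step $jh$, two things happen, in this order.
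\begin{enumerate}
\item Job $j-q$ ends, if $j>q$. Its content overwrites the register $S$ of its coordinate. The content is also added to the oldest remaining job of that coordinate, or to its $X$ if there is no such job.
\item Job $j$ starts with the content of the register $X$ of its coordinate, and that $X$ is cleared.
\end{enumerate}
By induction, when job $j$ ends it holds exactly the readings of its coordinate up to step $jh$, each with coefficient one. So the number of readings missing from $S$ eventually cycles through $qh,\ldots,qh+dh-1$. Each job brings at most $dh$ new readings. These are mixed $qh$ times in that job, and at least $h$ more times in each later job of the coordinate. The cost is therefore at most
\begin{equation}\label{three}
qh+\frac{dh-1}2+(N-1)\frac{dh\,\rho^{qh}}{1-\rho^h}.
\end{equation}
For $h=\lceil\log(N\log^2N)/(q\log(1/\rho))\rceil$, the last term tends to zero, and~\eqref{three} is asymptotic to $(1+\frac d{2q})\log N/\log(1/\rho)$.

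\head{Shorter messages.} In steps 1 and 2, registers can take turns on the channel. Suppose each is mixed once every $p$ steps, for a fixed $p$, with $I$ in place of $W(t)$ otherwise. Take $\beta=0$ and $\alpha=N^{-1/3}$. A reading changes register at most once, so every product in $\Gamma(s+a,s)$ has at least $a/p-2$ factors. In step 2 the coefficients of these products are nonnegative and sum to $g_a\le\alpha a$. The two costs thus remain $O(N)$ and $O(1/\alpha+N\alpha^2)=O(N^{1/3})$.

\subsection{From running sums to estimators}

The natural reading of agent $n$ is $C_ny_n(t)$. It has bias $D_n\theta$, where $D_n=C_nH_n-I$. These biases sum to zero over the agents, but they would make the lag depend on $\theta$. FADE removes their effect with its second stored vector. We need that memory for another purpose, so we use feedback from the estimate, as CI does, switched on after a time $t_1$:
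\begin{equation}\label{input}
u_n(t)=\begin{cases}C_ny_n(t),&t\le t_1,\\ C_ny_n(t)-D_n\widehat\theta_n(t-1),&t>t_1.\end{cases}
\end{equation}
This takes no extra memory or communication. With equal sensors, $D_n=0$ and $t_1$ plays no role.

\begin{lemma}\label{lem:cost}
Let assumptions~\ref{a1}--\ref{a3} hold. Feed coordinate $i$ of~\eqref{input} to any of the schemes above, of cost $L_i$. Then the lag of the resulting estimator satisfies
\[
\limsup_{t_1\to\infty}\Lambda\le\sum_{i=1}^d\frac{(F^{-1})_{ii}}{\tr(F^{-1})}\,L_i .
\]
\end{lemma}
\begin{IEEEproof}See appendix~\ref{app:cost}.\end{IEEEproof}

How large $t_1$ must be depends on the network, the sensors, and $R$. FADE, by comparison, needs no knowledge of $R$ or $\rho$.

\section{Theoretical analysis}\label{sec:theory}

Throughout, $d$, $m$, and $b$ are fixed positive integers and $N\to\infty$. We begin with the benchmark.

\begin{theorem}[FADE has linear lag]\label{T1}
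Let assumptions~\ref{a1}--\ref{a3} hold. For all sensors, the lag of FADE satisfies
\[
(1-o(1))\frac{\lambda N}{1-\lambda}\le\Lambda\le\frac{\rho(N-1)}{1-\rho}.
\]
If assumption~\ref{a4} also holds, then $\Lambda=(N-1)\mu_2/(1-\mu_2)$.
\end{theorem}
\begin{IEEEproof}See appendix~\ref{app:fade}.\end{IEEEproof}

The next theorem says how much can be gained within the class~\eqref{class}.

\begin{theorem}[The memory threshold is $2d$]\label{T2}
Let assumptions~\ref{a1}--\ref{a3} hold. Then
\[
\Lambda^*(m,b)=\begin{cases}
\infty,&m<d,\\
\Theta(N),&d\le m<2d,\\
\Theta(N^{1/3}),&m=2d,\\
\Theta(\log N),&m>2d.
\end{cases}
\]
The implied constants depend only on $d,m,b,\Delta,\rho$. The lower bounds already hold for the sensors $H_1=\cdots=H_N=I_d$.
\end{theorem}
\begin{IEEEproof}See appendices~\ref{app:tools} and~\ref{app:main}.\end{IEEEproof}

The reason for the threshold is as follows. A finite lag forces the network to preserve the sum of all its measurements, which takes $d$ numbers per agent. That sum always contains fresh, unmixed noise, so a clean output takes $d$ more. With nothing else in memory, the output can be refreshed only from the noisy sum. Refreshing at rate $\alpha$ costs order $1/\alpha$ in staleness and $N\alpha^2$ in disagreement, which gives the cube root. One more number lets the agents set a value aside and mix it while no fresh noise enters.

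\begin{theorem}[Leading constants on exchangeable networks]\label{T3}
Let assumptions~\ref{a1}--\ref{a4} hold. Then $\Lambda^*(m,b)$ is asymptotic to
\begin{align}
&\frac{2d-m}{d}\cdot\frac{rN}{1-r}&&\text{if } d\le m<2d\text{ and }b\ge d,\label{c1}\\
&\frac{3(4r^2N)^{1/3}}{4(1-r)}&&\text{if } m=2d\text{ and }b\ge2d,\label{c2}\\
&\left(1+\frac d{2\min\{b,m-2d\}}\right)\frac{\log N}{\log(1/r)}&&\text{if } m>2d.\label{c3}
\end{align}
\end{theorem}
\begin{IEEEproof}See appendices~\ref{app:tools} and~\ref{app:main}.\end{IEEEproof}

In particular, with FADE's message length $b=d$, raising the memory to any fixed size beyond $3d$ leaves the leading term unchanged.

\section{Numerical example}\label{sec:example}

Let $d=1$ and $H_n=1$. At each step, pair the agents uniformly at random and give weight $1/2$ to each member of a pair. Then $W(t)^2=W(t)$ and
\[
\mu_1=\mu_2=r_N=\frac{N-2}{2(N-1)}\to\frac12 .
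\]
FADE has lag $(N-1)(N-2)/N$. By theorem~\ref{T3},
\[
\Lambda^*(1,1)\sim N,\qquad \Lambda^*(2,2)\sim\tfrac32N^{1/3},\qquad \Lambda^*(3,1)\sim\tfrac32\log_2N .
\]
The table evaluates the lag of FADE, the cost~\eqref{two} with the gains~\eqref{ab}, and the bound~\eqref{three} with $q=1$ and $h=7,12,23$, taking $\rho=r_N$. The entries come from these formulas, not from simulation.

\begin{center}
\begin{tabular}{lcrrr}
\hline
Estimator&$(m,b)$&$N=50$&$N=10^3$&$N=10^6$\\\hline
FADE&$(2,1)$&47.0&997.0&999\,997\\
Step 2&$(2,2)$&6.3&15.8&151\\
Step 3&$(3,1)$&12.3&20.4&37\\\hline
\end{tabular}
\end{center}

The gain is already clear at $50$ agents, the size simulated in~\cite{fade}. The logarithmic scheme overtakes the cube-root scheme only on larger networks.

\section{Conclusions}\label{sec:conc}

Among anonymous linear estimators on sparse, well-connected networks, FADE's memory of $2d$ numbers is the critical one. With that memory and FADE's message length, the worst-case lag can be reduced from order $N$ to order $N^{1/3}$, and no further. With one number fewer it is at least linear, and with one number more it is logarithmic.

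We have not found the leading constants for messages shorter than those in~\eqref{c1} and~\eqref{c2}. Our lower bounds do not cover nonlinear rules, gains that react to the realized links, or programs that give different roles to agents with equal sensors.

\appendices

\section{Proof of theorem~\ref{T1}}\label{app:fade}

\noindent\textbf{How far a value spreads.} Fix an agent and $k$ consecutive steps. Let $\mathcal S$ be the set of agents it can reach in these steps, moving at most one hop per step. The graphs are independent, so each step multiplies the expected size of this set by at most $1+\Delta$. By Jensen's inequality,
\begin{equation}\label{spread}
\E\bigl(1/|\mathcal S|\bigr)\ge\lambda^k .
\end{equation}
Reversing time gives the same bound for the set of agents that can reach the given one.

\head{The lag.} Averaging~\eqref{fade} over the agents gives $\widehat\theta_\top(t)=\widehat\theta_{\rm ML}(t)$. Hence $\ell(t)=t^2\sup_\theta\E\|\widehat\theta_\bot(t)\|^2/\tr(F^{-1})$. The increments $\overline y(s)-\overline y(s-1)$, $s\ge2$, are centered and uncorrelated, with covariance $I/(s(s-1))$. The increment for $s=1$ contributes $O(\rho^{t/2})$ to $\widehat\theta_\bot(t)$ in root mean square, uniformly in $\theta$. Unrolling~\eqref{fade} and using dominated convergence,
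\[
\lim_{t\to\infty}\ell(t)=\sum_{k\ge1}\sum_n\frac{\|C_n\|^2}{\tr(F^{-1})}\Bigl(\E\|W(k)\cdots W(1)e_n\|^2-\frac1N\Bigr),
\]
where $e_n$ is the $n$th unit vector. The weights $\|C_n\|^2/\tr(F^{-1})$ sum to $N$.

The bracket is the mean-square norm of an off-consensus part. It lies between $0$ and $\rho^k(1-1/N)$, and it equals $\mu_2^k(1-1/N)$ under assumption~\ref{a4}. The vector $W(k)\cdots W(1)e_n$ sums to one and is supported on $\mathcal S$, so by~\eqref{spread} the bracket is also at least $\lambda^k-1/N$. It remains to note that
\begin{equation}\label{wsum}
\sum_{a\ge0}w_a=(1-o(1))\frac{\lambda N}{1-\lambda},\qquad\text{where } w_a=(N\lambda^{a+1}-1)_+ .
\end{equation}

\section{Proof of lemma~\ref{lem:cost}}\label{app:cost}

Here $N$ is fixed, and $K$ denotes constants that do not depend on time or on $t_1$. Put $|x|=\sup_\theta(\E\|x\|^2)^{1/2}$. For each scheme there is a $\kappa\in(0,1)$ with
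\begin{equation}\label{expo}
|1-g(t,s)|+\gamma(t,s)\le K\kappa^{t-s}.
\end{equation}
Take $t_1$ so large that $\sum_sg(t,s)\ge t/2$ in every coordinate for $t\ge t_1$.

Let $\epsilon_n=\widehat\theta_n-\theta$ and $\epsilon_{\rm ML}=\widehat\theta_{\rm ML}-\theta$. Then $u_n(t)=\theta+C_nv_n(t)+p_n(t)$, where $p_n(t)=D_n\theta$ for $t\le t_1$ and $p_n(t)=-D_n\epsilon_n(t-1)$ afterwards. The normalized schemes reproduce the constant input $\theta$. So for $t\ge t_1$ we have $\epsilon=\epsilon^0+\epsilon^1$, where $\epsilon^0$ and $\epsilon^1$ are their responses to the inputs $C_nv_n$ and $p_n$.

\head{The response to noise.} Coordinate $i$ of the inputs $C_nv_n(s)$ has a mean of variance $(F^{-1})_{ii}/N$ and an off-consensus part of mean-square norm $(N-1)(F^{-1})_{ii}$. So the second moment of coordinate $i$ of $\epsilon^0(t)$, averaged over the agents, is at most
\[
\frac{(F^{-1})_{ii}}N\cdot\frac{\sum_s[g^2+(N-1)\gamma^2]}{(\sum_sg)^2}
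=\frac{(F^{-1})_{ii}}{Nt^2}\Bigl(t+\sum_s\bigl[(1-g)^2+(N-1)\gamma^2\bigr]+O(1/t)\Bigr).
\]
The equality follows from~\eqref{expo}, as the terms linear in $1-g$ cancel. Thus $\epsilon^0$ alone gives the bound in the lemma. By~\eqref{expo} we also have
\begin{equation}\label{e0}
|\epsilon^0(t)|\le Kt^{-1/2},\qquad|\epsilon^0(t)-\one\otimes\epsilon_{\rm ML}(t)|\le K/t .
\end{equation}

\head{The response to $p$.} We claim that, for large $t_1$,
\begin{equation}\label{e1}
t|\epsilon^1(t)|\le K\bigl(\kappa^{t-t_1}+t_1^{-1/2}\bigr)\qquad(t\ge t_1).
\end{equation}
We derive~\eqref{e1} at time $t$ from the hypothesis that $|\epsilon^1(s)|\le s^{-1/2}$ for $t_1\le s<t$. This suffices by induction, because~\eqref{e1} implies $|\epsilon^1(t)|\le t^{-1/2}$ once $t_1\ge4K^2$.

Under the hypothesis, $|p(s)|\le K$ for $s\le t_1$ and $|p(s)|\le Ks^{-1/2}$ for $t_1<s\le t$. Since $p(s)$ is independent of $W(s),W(s+1),\ldots$, inequality~\eqref{expo} gives
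\begin{equation}\label{e1off}
s|\epsilon^1_\bot(s)|\le K\bigl(\kappa^{s-t_1}+s^{-1/2}\bigr)\qquad(t_1\le s\le t).
\end{equation}
Because $\sum_nD_n=0$, we have $p_\top(s)=0$ for $s\le t_1$, and $p_\top(s+1)$ is a fixed linear function of $\epsilon_\bot(s)$ for $s\ge t_1$. Therefore
\[
t\,\epsilon^1_\top(t)=\sum_{s=t_1}^{t-1}\Omega(t,s)\bigl(\epsilon^0_\bot(s)+\epsilon^1_\bot(s)\bigr),
\]
with deterministic matrices satisfying $\|\Omega(t,s)\|\le K$. By~\eqref{e1off}, the terms in $\epsilon^1_\bot$ contribute at most $Kt_1^{-1/2}$. Group the terms in $\epsilon^0_\bot$ by the time $\sigma$ of the noise they contain. The groups are uncorrelated, and group $\sigma$ has norm at most
\[
\sum_{s\ge\max\{\sigma,t_1\}}\frac{K\kappa^{s-\sigma}}s\le\frac{K\kappa^{(t_1-\sigma)_+}}{\max\{\sigma,t_1\}} .
\]
The squares of these bounds sum to at most $K/t_1$. Together with~\eqref{e1off}, this proves~\eqref{e1}.

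\head{Combining the responses.} We have
\begin{equation}\label{cross}
\E\|\epsilon\|^2-\E\|\epsilon^0\|^2=\E\|\epsilon^1\|^2+2\E\langle\epsilon^0-\one\otimes\epsilon_{\rm ML},\epsilon^1\rangle+2N\E\langle\epsilon_{\rm ML},\epsilon^1_\top\rangle .
\end{equation}
By~\eqref{e0} and~\eqref{e1}, the first two terms are at most $K|\epsilon^1(t)|/t$.

For the third, note that $\widehat\theta_\top$ and $\theta+\epsilon^0_\top$ are linear in the measurements. So their difference has the form $\epsilon^1_\top(t)=\sum_{n}\sum_{s\le t}\Xi_{ns}y_n(s)$, with matrices $\Xi_{ns}$ independent of the noise. Put $\Xi=\sum_{n,s}\E\,\Xi_{ns}H_n$. Then
\[
\E\epsilon^1_\top=\Xi\theta,\qquad \E\bigl(\epsilon^1_\top\epsilon_{\rm ML}^T\bigr)=\Xi F^{-1}/(Nt).
\]
The first identity gives $\|\Xi\|\le K|\epsilon^1(t)|$, so the third term of~\eqref{cross} is also at most $K|\epsilon^1(t)|/t$. Hence $\epsilon^1$ adds at most $Kt|\epsilon^1(t)|$ to $\ell(t)$, and by~\eqref{e1} it adds at most $Kt_1^{-1/2}$ to the lag.

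\section{Tools for the lower bounds}\label{app:tools}

Take $H_n=I_d$ for all $n$, so that all agents use the same matrices in~\eqref{class}. Fix an $(m,b)$-estimator with finite lag $\Lambda$. Put $t_0=d/(NR^2)$ and $L=\Lambda+t_0$, and note that $t_0\le d/N$.

\subsection{The weights given to past measurements}

Unrolling~\eqref{class} gives
\[
(t+t_0)\widehat\theta(t)=\sum_{s\le t}\Gamma(t,s)y(s),\qquad\Gamma(t,s)=\sum_j\Pi_j\otimes K_j,
\]
where the $K_j$ are deterministic $d\times d$ matrices and the $\Pi_j$ are time-ordered products of some of $W(s),\ldots,W(t)$. Define
\[
G(t,s)=\sum_jK_j,\qquad U(t,s)=I-G(t,s),\qquad\Gamma_\bot=\Gamma-J\otimes G,
\]
\[
Q(t)=\frac1d\sum_{s\le t}\bigl(\|U(t,s)\|^2+\E\|\Gamma_\bot(t,s)\|^2\bigr).
\]
Since $J\Pi_j=\Pi_jJ=J$, we have $\|\Gamma\|^2=\|G\|^2+\|\Gamma_\bot\|^2$.

\head{The lag controls $Q$.} The average of $(t+t_0)^2\E\|\widehat\theta(t)-\one\otimes\theta\|^2$ over $\theta=Re_1,\ldots,Re_d$ equals
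\[
\frac1{t_0}\Bigl\|t_0I+\sum_sU(t,s)\Bigr\|^2+\sum_s\bigl(\|I-U(t,s)\|^2+\E\|\Gamma_\bot(t,s)\|^2\bigr).
\]
The terms linear in $U$ cancel, so this is at least $d(t+t_0+Q(t))$. Hence $\ell(t)\ge t^2Q(t)/(t+t_0)^2-t_0$, and
\begin{equation}\label{Qavg}
\limsup_{T\to\infty}\frac1T\sum_{t\le T}Q(t)\le L .
\end{equation}

\head{Recent measurements are expensive.} Block row $n$ of $\Gamma(t,s)$ sums to $G(t,s)$. It is supported on the agents that can reach $n$ during steps $s,\ldots,t$. The Cauchy--Schwarz inequality and~\eqref{spread} give $\E\|\Gamma\|^2\ge N\lambda^{t-s+1}\|G\|^2$. So, with $w_a$ as in~\eqref{wsum},
\begin{equation}\label{local}
\E\|\Gamma_\bot(t,s)\|^2\ge w_{t-s}\|G(t,s)\|^2 .
\end{equation}

\head{Memory limits rank.} The mean state obeys
\[
x_\top(t)=(A_2+A_3A_1)x_\top(t-1)+(B_2+A_3B_1)y_\top(t),
\]
and $(t+t_0)A_4x_\top(t)=\sum_sG(t,s)y_\top(s)$. Inputs up to time $\tau$ affect outputs from time $\tau$ on only through $x_\top(\tau)\in\R^m$. This gives the classical Hankel bound for time-varying systems~\cite{dewilde}:
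\begin{equation}\label{hankel}
\rank\,[G(t,s)]_{t\ge\tau\ge s}\le m\qquad\text{for every }\tau .
\end{equation}
Here $t$ indexes block rows and $s$ indexes block columns.

\subsection{What short messages can do}

For a window of $M$ consecutive steps, let $\mathcal G$ be the $Md\times Md$ matrix of the blocks $G(t,s)$ with $t$ and $s$ in the window, where $G(t,s)=0$ for $s>t$. The next lemma resembles the determinant constraints in control over noisy channels~\cite{snr}. Here the noise comes from the random links.

\begin{lemma}\label{lem:det}
Let assumption~\ref{a4} hold, with $N$ so large that $0<r_N<1$. For each window there is a matrix $P$ such that
\[
0\prec P\preceq I,\qquad\det P\ge r_N^{bM},\qquad(N-1)\tr(\mathcal GP\mathcal G^T)\le d\sum_{t\in\text{window}}Q(t).
\]
Moreover, \eqref{local} holds with $r_N$ in place of $\lambda$.
\end{lemma}

\begin{IEEEproof}
Run the estimator with $y(s)=0$ before the window and $y(s)=v(s)$ inside it. Number the steps of the window $1,\ldots,M$. View each scalar coordinate of a noise, message, or state as a random vector in $\R^N$.

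Let $\mathcal L_0$ be the real span of the $Md$ noise coordinates. Let $\mathcal Z_j$ be the span of the $b$ message coordinates at step $j$, and put $\mathcal L_j=\mathcal L_{j-1}+V(j)\mathcal Z_j$. All agents use the same matrices, and $W(j)$ is a combination of $I$ and $V(j)$. So, by induction, $\mathcal Z_j\subset\mathcal L_{j-1}$ and the state coordinates at step $j$ lie in $\mathcal L_j$. For $f\in\mathcal L_j$, the mean $f_\top$ is a deterministic combination of the means of the noise coordinates. Let $c(f)\in\R^{Md}$ list its coefficients. We construct matrices $P_j$ such that
\begin{equation}\label{Pj}
\E\|f_\bot\|^2\ge(N-1)\,c(f)^TP_j\,c(f)\qquad(f\in\mathcal L_j).
\end{equation}

For $j=0$, take $P_0=I$. For $j\ge1$, write $f\in\mathcal L_j$ as
\[
f=f'+\frac{(V(j)-r_NI)z}{1-r_N},\qquad f'\in\mathcal L_{j-1},\quad z\in\mathcal Z_j .
\]
Then $c(f)=c(f')+c(z)$. The matrix $V(j)$ is independent of $(f',z)$, so~\eqref{iso} gives
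\[
\E\|f_\bot\|^2=\E\|f'_\bot\|^2+\frac{r_N}{1-r_N}\E\|z_\bot\|^2
\ge(N-1)\Bigl(\|\xi-\zeta\|^2+\frac{r_N}{1-r_N}\|\zeta\|^2\Bigr),
\]
where $\xi=P_{j-1}^{1/2}c(f)$ and $\zeta=P_{j-1}^{1/2}c(z)$. Let $\Pi$ be the orthogonal projection onto $P_{j-1}^{1/2}c(\mathcal Z_j)$, a space of dimension at most $b$. The minimum of the last bracket over $\zeta$ in this space is $\|(I-\Pi)\xi\|^2+r_N\|\Pi\xi\|^2$. So~\eqref{Pj} holds with
\[
P_j=P_{j-1}^{1/2}\bigl(I-(1-r_N)\Pi\bigr)P_{j-1}^{1/2}.
\]
We have $r_NP_{j-1}\preceq P_j\preceq P_{j-1}$ and $\det P_j\ge r_N^b\det P_{j-1}$.

Take $P=P_M$, and sum~\eqref{Pj} over the coordinates of the outputs in the window, each scaled by its factor $t+t_0$. Their coefficient vectors are the rows of $\mathcal G$, and the left sides sum to at most $d\sum_tQ(t)$. This proves the first claim.

For the second, repeat the construction on steps $s,\ldots,t$, feeding only $v(s)$. The final matrix is at least $r_N^{t-s+1}I$, so $\E\|\Gamma_\bot(t,s)\|^2\ge(N-1)r_N^{t-s+1}\|G(t,s)\|^2$.
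\end{IEEEproof}

From now on, under assumption~\ref{a4}, we let $\lambda$ be any fixed number in $(0,r)$ and take $N$ so large that $r_N\ge\lambda$. By lemma~\ref{lem:det}, inequality~\eqref{local} remains valid.

\subsection{A finite lag uses up $d$ of the stored numbers}

\begin{lemma}\label{lem:window}
We have $m\ge d$. Moreover, for every $M$ there are $d\times d$ matrices, again written $G(t,s)$ and $U(t,s)=I-G(t,s)$, for $1\le s\le t\le M$, with the following properties:
\begin{enumerate}
\item[(a)] $\sum_{s\le t}\bigl(\|U(t,s)\|^2+w_{t-s}\|G(t,s)\|^2\bigr)\le MdL$, the sum being over all pairs;
\item[(b)] $\rank\,[U(t,s)]_{t\ge\tau\ge s}\le m-d$ for $1\le\tau\le M$;
\item[(c)] under assumption~\ref{a4}, some $0\prec P\preceq I$ has $\det P\ge\lambda^{bM}$ and $(N-1)\tr(\mathcal GP\mathcal G^T)\le MdL$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By~\eqref{Qavg}, there are successive disjoint windows $\mathcal I_1,\mathcal I_2,\ldots$ of length $M$ such that the average of $Q$ over $\mathcal I_j$ is at most $L+1/j$. The blocks $G(t,s)$ within these windows are bounded. Pass to a subsequence on which they converge, as do the matrices $P$ of lemma~\ref{lem:det} when it applies. The limits satisfy (a), by~\eqref{local}, and (c).

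For (b), we add to a window one row from the far future and one column from the far past. Given $k$, use~\eqref{Qavg} to choose $t^*$ after $\mathcal I_{2k}$ with $Q(t^*)\le L+1$. One of the windows $\mathcal I_{k+1},\ldots,\mathcal I_{2k}$, say $\mathcal I=\{\sigma+1,\ldots,\sigma+M\}$, satisfies
\[
\sum_{s\in\mathcal I}\|U(t^*,s)\|^2\le d(L+1)/k .
\]
Also $\sigma\ge k$, so for $t\in\mathcal I\cup\{t^*\}$,
\[
\Bigl\|\frac1\sigma\sum_{s\le\sigma}U(t,s)\Bigr\|^2\le\frac{dQ(t)}\sigma\le\frac{dM(L+1)}k .
\]
Apply~\eqref{hankel} at time $\sigma+\tau$. Keep the block rows $\sigma+\tau,\ldots,\sigma+M$ and $t^*$. Keep the block columns $\sigma+1,\ldots,\sigma+\tau$, and the average of block columns $1,\ldots,\sigma$. The resulting matrix has rank at most $m$. So does its limit as $k\to\infty$, which is
\[
\begin{bmatrix}[G(t,s)]_{t\ge\tau\ge s}&\one\otimes I_d\\ \one^T\otimes I_d&I_d\end{bmatrix}.
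\]
The Schur complement of $I_d$ is $-[U(t,s)]_{t\ge\tau\ge s}$. This gives $m\ge d$ and (b).
\end{IEEEproof}

\section{Proof of theorems~\ref{T2} and~\ref{T3}}\label{app:main}

\subsection{Upper bounds}

For theorem~\ref{T2}, apply lemma~\ref{lem:cost}. Use step 1 on all coordinates if $d\le m<2d$, and step 2 if $m=2d$, with the registers taking turns on a scalar channel. If $m>2d$, use step 3 with $q=\min\{b,m-2d\}$.

For theorem~\ref{T3}, replace $W(t)$ by $V(t)$, and $\rho$ by any fixed number in $(r,1)$. This is allowed for large $N$ by~\eqref{iso}, since neither section~\ref{sec:derive} nor appendix~\ref{app:cost} uses nonnegativity of the weights. As $\rho\downarrow r$, steps 2 and 3 give~\eqref{c2} and~\eqref{c3}.

For~\eqref{c1}, take the $m-d$ coordinates with the largest $(F^{-1})_{ii}$. Run step 2 on each of them, its two registers sharing one entry of the message. Run step 1 on the other $2d-m$ coordinates, whose total weight in lemma~\ref{lem:cost} is at most $(2d-m)/d$. This is an $(m,d)$-estimator, and the coordinates that use step 2 add only $O(N^{1/3})$ to its lag.

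\subsection{Lower bound for $m<2d$}

In this and the next two subsections, take any sequence of estimators with finite lags, one for each $N$, for the sensors $H_n=I_d$. We bound $L=\Lambda+o(1)$ in terms of $\lambda$. Theorem~\ref{T2} follows with $\lambda=1/(1+\Delta)$, and theorem~\ref{T3} follows by letting $\lambda\uparrow r$.

Lemma~\ref{lem:window} rules out a finite lag when $m<d$. For any $d\times d$ matrix $Y$, the matrix $I-Y$ is the identity on the kernel of $Y$. Hence
\begin{equation}\label{rk}
\|I-Y\|^2\ge d-\rank Y .
\end{equation}
If $d\le m<2d$, then (b) and~\eqref{rk} give $\|G(t,s)\|^2\ge2d-m$ for every block. Letting $M\to\infty$ in (a), we get $L\ge\frac{2d-m}d\sum_aw_a$. Now use~\eqref{wsum}.

\subsection{Lower bound for $m=2d$}

Let $c=\liminf_NL/N^{1/3}$. We may assume that $c$ is finite, and we pass to a subsequence that attains it. Apply lemma~\ref{lem:window} with
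\[
M=M_0+M_1,\qquad M_0=\lceil N^{1/2}\rceil,\qquad M_1=\lceil N^{2/5}\rceil .
\]
For each fixed $a_0\ge1$, property (a) gives
\begin{equation}\label{small}
\sum_{0\le t-s\le a_0}\|G(t,s)\|^2=O(MN^{-2/3})=o(1).
\end{equation}
In particular, all $U(t,t)$ and $U(t+1,t)$ are invertible for large $N$.

\head{All past measurements are absorbed at one rate.} Since $m-d=d$, property (b) with $\tau=t$ forces
\[
U(t+1,s)=U(t+1,t)\,U(t,t)^{-1}\,U(t,s)\qquad(s\le t<M).
\]
So every $U(t,s)$ is invertible. Put $\phi(t,s)=-\frac1d\log|\det U(t,s)|$. Then
\[
\phi(t+1,s)-\phi(t,s)=\alpha_t,
\]
where $\alpha_t$ does not depend on $s$. We also have
\begin{equation}\label{amgm}
\frac{\|U(t,s)\|^2}d\ge e^{-2\phi(t,s)},\qquad\text{and}\qquad
\frac{\|G(t,s)\|^2}d\ge(1-o(1))\,\phi(t,s)^2\quad\text{if }t-s\le a_0 .
\end{equation}
The first is the inequality of arithmetic and geometric means for the squared singular values. The second holds uniformly, by~\eqref{small} and the expansion $\phi=\frac1d\tr G+O(\|G\|^2)$. It follows that $\sum_t\alpha_t^2$ and $\sum_t\phi(t,t)^2$ are $O(MN^{-2/3})$.

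\head{Averaging over time.} For $0\le a\le M_1$, let $\overline\phi(a)=\frac1{M_0}\sum_{s=1}^{M_0}\phi(s+a,s)$. For $a<M_1$,
\[
\overline\phi(a+1)-\overline\phi(a)=\frac1{M_0}\sum_{t=a+1}^{a+M_0}\alpha_t .
\]
By Cauchy--Schwarz, these increments and $\overline\phi(0)$ are $O(N^{-1/3})$. Any two of the sums differ in at most $2M_1$ terms. So any two increments differ by $O(\sqrt{M_1M}\,N^{-1/3}/M_0)=o(N^{-1/3})$. Along a further subsequence, there are therefore real numbers $\alpha$ and $\beta$, independent of $a_0$, such that
\[
N^{1/3}\,\overline\phi(a)=\beta+\alpha a+(1+a)\,o(1),\qquad\text{uniformly for }0\le a\le M_1 .
\]
Now (a), \eqref{amgm}, and Jensen's inequality give
\[
(1+o(1))L\ge\sum_{a=0}^{M_1}e^{-2\overline\phi(a)}+N\sum_{a=0}^{a_0}\lambda^{a+1}\overline\phi(a)^2 .
\]
Divide by $N^{1/3}$. For any fixed $x_0$, the terms of the first sum with $a\le x_0N^{1/3}$ form a Riemann sum that converges to $\int_0^{x_0}e^{-2\alpha x}dx$. Let $N\to\infty$, and then $x_0,a_0\to\infty$. Since $c$ is finite, we must have $\alpha>0$, and
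\[
c\ge\frac1{2\alpha}+\sum_{a\ge0}\lambda^{a+1}(\beta+\alpha a)^2
\ge\frac1{2\alpha}+\frac{\lambda^2\alpha^2}{(1-\lambda)^3}
\ge\frac{3(4\lambda^2)^{1/3}}{4(1-\lambda)} .
\]
The second inequality holds because the geometric law $(1-\lambda)\lambda^a$ has variance $\lambda/(1-\lambda)^2$. The third follows by minimizing over $\alpha$.

\subsection{Lower bound for $m>2d$}

Put $T=\log N/\log(1/\lambda)$. Let $q=\min\{b,m-2d\}$ under assumption~\ref{a4}, and $q=m-2d$ otherwise. We show that $c=\liminf_NL/T$ is at least $1+d/(2q)$. Again assume that $c$ is finite, and pass to a subsequence that attains it.

\head{A limiting matrix.} Fix integers $B>k\ge3$. Put $h=\lfloor T/(k+1)\rfloor$, and apply lemma~\ref{lem:window} with $M=Bh$. Split $\{1,\ldots,M\}$ into $B$ intervals of length $h$. Let $\overline G(i,j)$ be the average of $G(t,s)$ over $t$ in interval $i$ and $s$ in interval $j$.

If $i-j<k$, every pair $s\le t$ in this average has $t-s+1\le kh$, and so $w_{t-s}\ge N^{1/(k+1)}-1$. Since $ML=O(\log^2N)$, property (a) shows that $\overline G(i,j)\to0$. By Jensen's inequality, (a) also gives $h^2\sum_{i>j}\|I-\overline G(i,j)\|^2\le MdL$. Along a further subsequence, then, $\overline G$ converges to a $Bd\times Bd$ matrix $Z$ with
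\begin{equation}\label{Z}
Z(i,j)=0\quad\text{for }i-j<k,\qquad\frac1{Bd}\sum_{i>j}\|I-Z(i,j)\|^2\le(k+1)c .
\end{equation}

\head{Memory limits the rank of $Z$.} Averaging and limits do not raise rank. So, by (b), the row space of $[I-Z(i,j)]_{i>\tau\ge j}$ has dimension at most $m-d$ for $1\le\tau<B$. Its block $(\tau+1,\tau)$ is $I$. Hence the vectors of this row space that vanish in block column $\tau$ form a space of dimension at most $m-2d$.

The block rows $\tau+1,\ldots,\tau+k-1$ of $Z$, as far as they exist, vanish in all block columns $j\ge\tau$. Their consecutive differences therefore lie in that space, extended by zeros. The first two block rows of $Z$ are zero, and taking $\tau=1,\,1+(k-2),\,1+2(k-2),\ldots$ covers all later differences. Thus
\[
\rank Z\le(m-2d)\lceil B/(k-2)\rceil .
\]

\head{Message length limits it too.} Under assumption~\ref{a4}, the matrix $P\preceq I$ in (c) has $\det P\ge N^{-bB/(k+1)}$. So at most $bB/k$ of its eigenvalues are below $N^{-k/(k+1)}$. Let $\Pi$ project onto their eigenvectors. Then
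\[
\|\mathcal G-\mathcal G\Pi\|^2\le N^{k/(k+1)}\tr(\mathcal GP\mathcal G^T)\le\frac{N^{k/(k+1)}MdL}{N-1}\to0 .
\]
Hence $Z$ is also the limit of the block averages of $\mathcal G\Pi$, and $\rank Z\le bB/k$. In both cases,
\begin{equation}\label{rankZ}
\rank Z\le q\lceil B/(k-2)\rceil .
\end{equation}

\head{Low rank forces stale estimates.} Let $\nu_i$ be the rank of the first $i$ block rows of $Z$. Consider a block with $i-j=k-1+a$, where $a\ge1$. The first $i-a$ block rows vanish in block column $j$, so $\rank Z(i,j)\le\nu_i-\nu_{i-a}$. By~\eqref{rk},
\[
\|I-Z(i,j)\|^2\ge d-(\nu_i-\nu_{i-a}).
\]
Along this diagonal, the differences $\nu_i-\nu_{i-a}$ sum to at most $a\rank Z$. So the diagonal contributes at least $\bigl(d(B-k+1-a)-a\rank Z\bigr)_+$ to the sum in~\eqref{Z}. Each block with $0<i-j<k$ contributes exactly $d$. Using~\eqref{rankZ} and letting $B\to\infty$, we obtain
\[
(k+1)c\ge k-1+\sum_{a\ge1}\Bigl(1-\frac{aq}{d(k-2)}\Bigr)_+\ge(k-2)\Bigl(1+\frac d{2q}\Bigr),
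\]
where the last step uses $\sum_{a\ge0}(1-a/x)_+\ge x/2$. Letting $k\to\infty$ gives $c\ge1+d/(2q)$, which completes the proof of both theorems.

\end{document}
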